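\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Proximities in spaces of walks: a counterexample and a short proof of the corrected representation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Arnau, Gonz\'alez Cort\'es, S\'anchez P\'erez and Sanjuan on spaces of walks asserts that every additive $1$-concave proximity is represented by a single real Lipschitz function on the graph. We show that this statement is false, so that no proof of it, simpler or otherwise, can be given. It fails for every sequence of weights and for both possible readings of its hypothesis. We then prove a corrected theorem, with the same hypothesis and the same constant, in which the single function is replaced by an average of such functions. The corrected formula characterizes $1$-concavity. Its proof rests on an elementary recursion and compactness, and needs no separation, minimax or Radon--Nikodym theorem. As an application, we show that the original statement holds exactly for paths, and that it holds with a larger constant exactly for finite graphs.
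\end{abstract}

\end{frontmatter}

\section{Introduction}

The shortest path distance turns a connected graph into a metric space, and so makes the duality theory of Lipschitz functions available for the study of networks (see \cite{ecc,weaver}). In \cite{AGSS}, this duality is carried from the vertices of a graph to its walks, which are compared by means of functions called proximities. The main result there, \cite[Theorem 4.5]{AGSS}, states that an additive proximity satisfying a $1$-concavity inequality is a weighted sum of the increments of one real Lipschitz function.

This paper is the outcome of looking for a simpler proof of that theorem. That aim cannot be met as it stands, because \emph{the theorem is false}, already for the triangle. We prove instead that it becomes true, with no change in the hypothesis or in the constant, when the increments are averaged over a probability measure on the Lipschitz unit ball. The converse also holds, so the corrected conclusion retains all the information in the hypothesis.

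The appearance of a measure is to be expected from the domination theorem of Pietsch \cite{pietsch}, its Lipschitz version due to Farmer and Johnson \cite{FJ}, and the abstract versions in \cite{ARS,BPR,PS}. Indeed, the domination inequality behind our theorem is a particular case of \cite[Theorem 3.1]{PS}, and we do not claim it as new. The proofs of these abstract results depend on Hahn--Banach separation or on Ky Fan's lemma. We use none of these results, and obtain the measure from a recursion whose analysis consists of expanding a square. The idea of the recursion is Blackwell's \cite{black}, in the form used for regret matching \cite{HM,tam}, and dynamics of this type are known to yield minimax theorems (see \cite{LS}). We also borrow two standard arguments on embeddings of metrics into the line, a counting bound and the traversal of a spanning tree (see \cite{bad,mat}).

The material is arranged as follows. Section \ref{s2} reduces representation formulas to inequalities. Section \ref{s3} contains the counterexamples, and Section \ref{s4} the corrected theorem, whose complete proof consists of Lemma \ref{coef}, Lemma \ref{rec} and a compactness argument. In Section \ref{s5} we determine the graphs on which the original formula can still be used.

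We close this introduction by fixing the notation, which follows \cite{AGSS}. The graph $G=(V,E)$ is undirected and connected, has a loop at each vertex, and has finite diameter $D$ for the shortest path distance $d$. It may be infinite. We assume $|V|\ge 2$, since otherwise all proximities vanish. The set $W(G)$ of \emph{walks} consists of the sequences $w\colon\mathbb N\to V$ with $d(w(i),w(i+1))\le 1$ for all $i$, and $\bar x$ is the constant walk at $x$. We fix a vertex $v_0$ and weights $\tau_i>0$ with $\sum_{i=1}^\infty\tau_i=1$. We write $\Sigma$ for the power set of $\mathbb N$, and $B$ for the set of \emph{evaluations} $\varphi\colon V\to\mathbb R$ that are $1$-Lipschitz and vanish at $v_0$. For a \emph{triple} $t=(w,u,A)\in W(G)\times W(G)\times\Sigma$ and $\varphi\in B$, put
\begin{align*}
d_\tau(t)&=\sum_{i\in A}\tau_i\, d(w(i),u(i)),\\
P_\varphi(t)&=\sum_{i\in A}\tau_i\,\big|\varphi(w(i))-\varphi(u(i))\big|,\\
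Q_\varphi(t)&=\Big|\sum_{i\in A}\tau_i\,\big(\varphi(w(i))-\varphi(u(i))\big)\Big|.
\end{align*}
Then $Q_\varphi\le P_\varphi\le d_\tau\le D$. These quantities do not change when a constant is added to $\varphi$, so we treat any $1$-Lipschitz function as an element of $B$.

A \emph{proximity} is a non-negative function $P$ on triples such that each $P(\cdot,\cdot,A)$ depends only on the restrictions of the walks to $A$, is continuous for $d_\tau$, and satisfies $P(w_n,u,A)\to0$ when $d_\tau(w_n,u,A)\to 0$. (Non-negativity is stipulated in the Introduction of \cite{AGSS}, and is forced by the conclusion of the theorem.) It is \emph{additive} if each $P(w,u,\cdot)$ is finitely additive. It is \emph{$1$-concave with constant $K>0$} if
\begin{equation}\label{conc}
\sum_{k=1}^n P(t_k)\le K\sup_{\varphi\in B}\sum_{k=1}^n P_\varphi(t_k)
\end{equation}
for every finite list of triples, repetitions being allowed. The case $n=1$ gives
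\begin{equation}\label{bound}
P\le K\,d_\tau\le KD.
\end{equation}

In \cite{AGSS}, the terms on the right of \eqref{conc} are written as absolute values of a pairing. By the definition of that pairing they are $Q_\varphi(t_k)$, but in \cite[Section 4.2]{AGSS} they are computed as $P_\varphi(t_k)$. To cover both readings, we call $P$ \emph{strongly $1$-concave} if \eqref{conc} holds with $Q_\varphi$ in place of $P_\varphi$. Our positive results assume only \eqref{conc}, while our main counterexample is strongly $1$-concave. The characterizations of proximities and of graphs refer to \eqref{conc}.

Finally, we say that $P$ has a \emph{scalar representation with bound $C$} if there is $\varphi_0\in B$ such that, for all walks $w,u$, there are numbers $s_i^{w,u}\in[0,C]$ with
\begin{equation}\label{scalar}
P(w,u,A)=\sum_{i\in A}\tau_i\,s_i^{w,u}\,\big|\varphi_0(w(i))-\varphi_0(u(i))\big|,\qquad A\in\Sigma.
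\end{equation}
In these terms, \cite[Theorem 4.5]{AGSS} is the following statement.
\begin{itemize}
\item[(S)] \emph{Every additive proximity that is $1$-concave with constant $K$ has a scalar representation with bound $K$.}
\end{itemize}

\section{Additive proximities and their coefficients}\label{s2}

The purpose of this section is to translate formulas such as \eqref{scalar} into inequalities. For a function $\rho$ on $V\times V$ with $0\le\rho\le d$, define
$$
R_\rho(w,u,A)=\sum_{i\in A}\tau_i\,\rho(w(i),u(i)).
$$
This is an additive proximity. Indeed, $R_\rho\le d_\tau$, and continuity follows from $|\rho(x,y)-\rho(x',y')|\le D\,(d(x,x')+d(y,y'))$, which holds because distinct vertices are at distance at least $1$.

\begin{lemma}\label{coef}
Let $P$ be an additive proximity and $C>0$. Then $P\le C R_\rho$ if and only if for all walks $w,u$ there are numbers $s_i\in[0,C]$ such that
$$
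P(w,u,A)=\sum_{i\in A}\tau_i\,s_i\,\rho(w(i),u(i)),\qquad A\in\Sigma.
$$
\end{lemma}
\begin{proof}
The formula clearly implies the inequality. Conversely, the inequality for $A=\{i\}$ lets us write $P(w,u,\{i\})=\tau_i s_i\rho(w(i),u(i))$ with $s_i\in[0,C]$. By additivity,
$$
0\le P(w,u,A)-\sum_{i\in A,\ i\le n}P(w,u,\{i\})=P\big(w,u,A\cap(n,\infty)\big)\le CD\sum_{i>n}\tau_i,
$$
and the last term tends to $0$.
\end{proof}

The obstruction to (S) is that a short interval cannot contain many well separated points.

\begin{lemma}\label{spread}
Let $P$ have a scalar representation with bound $C>0$. Let $S\subset V$ be finite and nonempty, and suppose that $P(\bar x,\bar y,\{1\})\ge\delta\tau_1$ for all distinct $x,y\in S$. Then
$$
\delta\,(|S|-1)\le C\operatorname{diam}S.
$$
\end{lemma}
\begin{proof}
By \eqref{scalar}, the numbers $\varphi_0(x)$, $x\in S$, are at mutual distance at least $\delta/C$. Since $\varphi_0$ is $1$-Lipschitz, they lie in an interval of length $\operatorname{diam}S$.
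\end{proof}

\section{Proximities that are not represented by one evaluation}\label{s3}

In this section we disprove (S). Let us begin with the triangle on the vertices $a,b,c$ and the additive proximity $P=d_\tau$. The indicator functions $\chi_a,\chi_b,\chi_c$ are $1$-Lipschitz, and any two distinct vertices are separated by exactly two of them. Hence
$$
d_\tau=\tfrac12\big(P_{\chi_a}+P_{\chi_b}+P_{\chi_c}\big),
$$
and so \eqref{conc} holds with $K=3/2$. However, Lemma \ref{spread} with $S=V$ and $\delta=1$ shows that every scalar representation has bound $C\ge2$. Thus (S) is false.

The next result shows that it cannot be rescued by taking the stronger reading of the hypothesis, by a special choice of the weights, or by enlarging the constant.

\begin{theorem}\label{counter}
For every sequence of weights $\tau$, the following hold.
\begin{itemize}
\item[(i)] On some finite tree there is an additive proximity, strongly $1$-concave with constant $2$, that has no scalar representation with bound $2$.
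\item[(ii)] On some countable tree of finite diameter there is an additive proximity, strongly $1$-concave with constant $2$, that has no scalar representation with any bound.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $N\ge1$ with $\sum_{i>N}\tau_i\le\tau_1/2$. Take disjoint paths $L_j$, $j\in J$, with $N$ vertices each, and join one end of each of them to a new vertex $v_0$. Let $e_j$ be the vertex of $L_j$ at distance $N$ from $v_0$. For $|J|\ge 2$, the resulting tree has diameter $2N$. Define
$$
P(w,u,A)=
\begin{cases}
\tau_1&\text{if $1\in A$, $w(1)=e_j$ and $u(1)=e_l$ for some $j\ne l$,}\\
0&\text{otherwise.}
\end{cases}
$$
This function is additive in $A$, depends only on the restrictions of the walks to $A$, and satisfies $P\le d_\tau$. It is locally constant in $(w,u)$, because if $1\in A$, then $d_\tau(w,w',A)<\tau_1$ forces $w(1)=w'(1)$. So it is an additive proximity.

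For signs $\varepsilon\in\{-1,1\}^J$, let $\varphi_\varepsilon$ be equal to $\varepsilon_j$ on $L_j$ and to $0$ at $v_0$. It changes by at most $1$ along each edge, so $\varphi_\varepsilon\in B$. Let $t=(w,u,A)$ satisfy $P(t)>0$, with $w(1)=e_j$ and $u(1)=e_l$. A walk moves at most one edge per step, so $w(i)\in L_j$ and $u(i)\in L_l$ for $i\le N$. If $\varepsilon_j\ne\varepsilon_l$, the differences $\varphi_\varepsilon(w(i))-\varphi_\varepsilon(u(i))$ are therefore all equal to $2\varepsilon_j$ for $i\le N$, and they have modulus at most $2$ for $i>N$. As $1\in A$, we obtain
\begin{equation}\label{signs}
Q_{\varphi_\varepsilon}(t)\ge2\tau_1-2\sum_{i>N}\tau_i\ge\tau_1=P(t)\qquad\text{if }\varepsilon_j\ne\varepsilon_l.
\end{equation}

Now take triples $t_1,\dots,t_n$. Choose $\varepsilon_j$ independently and uniformly at random for the finitely many $j$ such that one of the walks involved starts at $e_j$, and put $\varepsilon_j=1$ for the other $j$. Two independent signs differ with probability $1/2$, so \eqref{signs} gives
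$$
\sum_{k=1}^nP(t_k)\le2\,\mathbb E\sum_{k=1}^nQ_{\varphi_\varepsilon}(t_k)\le2\sup_{\varphi\in B}\sum_{k=1}^nQ_\varphi(t_k).
$$
Thus $P$ is strongly $1$-concave with constant $2$.

Finally, suppose that $P$ has a scalar representation with bound $C$. Lemma \ref{spread}, applied with $\delta=1$ to any $m$ of the vertices $e_j$, yields $m-1\le2NC$. Taking $|J|=4N+2$ proves (i), and taking $J=\mathbb N$ proves (ii).
\end{proof}

For example, if $\tau_i=2^{-i}$ we can take $N=2$, and the tree in (i) has $21$ vertices.

\begin{remark}
The gap in \cite{AGSS} lies in the proof of Lemma 4.3 of that paper. There, convex combinations of the functions $\varphi\mapsto P(t)-KP_\varphi(t)$ are said to be affine on $B$, and separation is used to find a point of $B$ at which all of them are non-positive. Because of the absolute values, these functions are concave but in general not affine, and separation provides only a measure on $B$. The lemma itself is false: its conclusion gives $P\le KP_{\varphi_0}$, which by Lemma \ref{coef} contradicts Theorem \ref{counter}.
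\end{remark}

\section{Integral representation of $1$-concave proximities}\label{s4}

We now turn to the corrected theorem. With the topology of pointwise convergence, $B$ is a closed subset of $[-D,D]^V$, and hence a compact Hausdorff space. Each function $\varphi\mapsto P_\varphi(t)$ is continuous, as its series converges uniformly. In particular, the supremum in \eqref{conc} is attained.

We need one further standard fact. The set $\mathcal M$ of regular Borel probability measures on $B$ is compact for the weakest topology that makes $\mu\mapsto\int f\,d\mu$ continuous for all $f\in C(B)$. This is the combination of the Riesz and Alaoglu theorems (see \cite{folland}).

\begin{lemma}\label{rec}
Let $P$ be $1$-concave with constant $K$, and let $t_1,\dots,t_n$ be triples. There are $\varphi_1,\varphi_2,\ldots\in B$ such that, for all $m\ge1$ and $1\le k\le n$,
$$
P(t_k)\le\frac Km\sum_{j=1}^mP_{\varphi_j}(t_k)+KD\sqrt{\frac{3n}{m}}.
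$$
\end{lemma}
\begin{proof}
Define $g\colon B\to\mathbb R^n$ by $g_k(\varphi)=\big(P(t_k)-KP_\varphi(t_k)\big)/(KD)$. By \eqref{bound}, $|g_k|\le1$. Given $a\in[0,\infty)^n$, apply \eqref{conc} to the list in which $t_k$ occurs $\lfloor a_k\rfloor$ times. We get $\varphi\in B$ with $\sum_k\lfloor a_k\rfloor g_k(\varphi)\le0$ (any $\varphi$ will do if the list is empty). Hence $\sum_k a_k g_k(\varphi)\le n$ and, for the Euclidean norm,
\begin{equation}\label{square}
\|a+g(\varphi)\|^2\le\|a\|^2+3n.
\end{equation}
Start with $a^0=0$. Let $\varphi_m$ satisfy \eqref{square} for $a=a^{m-1}$, and let $a^m$ be the coordinatewise positive part of $a^{m-1}+g(\varphi_m)$. Taking positive parts does not decrease any coordinate and does not increase the norm. So, by induction,
$$
\sum_{j=1}^mg_k(\varphi_j)\le a^m_k\le\|a^m\|\le\sqrt{3nm}.
$$
Multiplying by $KD/m$ gives the result.
\end{proof}

\begin{theorem}\label{main}
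Let $P$ be an additive proximity and $K>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $P$ is $1$-concave with constant $K$.
\item[(ii)] There is $\mu\in\mathcal M$ such that, for all walks $w,u$, there are numbers $s_i^{w,u}\in[0,K]$ with
$$
P(w,u,A)=\sum_{i\in A}\tau_i\,s_i^{w,u}\int_B\big|\varphi(w(i))-\varphi(u(i))\big|\,d\mu(\varphi),\qquad A\in\Sigma.
$$
\end{itemize}
\end{theorem}
\begin{proof}
For $\mu\in\mathcal M$, put $\rho(x,y)=\int_B|\varphi(x)-\varphi(y)|\,d\mu(\varphi)$. Termwise integration gives $R_\rho(t)=\int_BP_\varphi(t)\,d\mu(\varphi)$. By Lemma \ref{coef}, statement (ii) says precisely that some $\mu\in\mathcal M$ satisfies
\begin{equation}\label{dom}
P(t)\le K\int_BP_\varphi(t)\,d\mu(\varphi)\qquad\text{for every triple }t.
\end{equation}
Summing \eqref{dom} over a list of triples and bounding the average by the supremum, we get (i).

Conversely, assume (i). For a triple $t$ and $\eta>0$, consider the closed set
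$$
F_{t,\eta}=\Big\{\mu\in\mathcal M:\ P(t)\le K\int_BP_\varphi(t)\,d\mu(\varphi)+\eta\Big\}.
$$
Given finitely many of these sets, apply Lemma \ref{rec} to their triples. For large $m$, the average of the Dirac measures at $\varphi_1,\dots,\varphi_m$ belongs to all of them. By compactness, some $\mu$ belongs to every $F_{t,\eta}$, and this $\mu$ satisfies \eqref{dom}.
\end{proof}

\begin{remark}
Define $\Phi\colon V\to L_1(\mu)$ by $\Phi(x)(\varphi)=\varphi(x)$. Then $\Phi$ is $1$-Lipschitz, $\Phi(v_0)=0$, and the formula in Theorem \ref{main} reads
$$
P(w,u,A)=\sum_{i\in A}\tau_i\,s_i^{w,u}\,\big\|\Phi(w(i))-\Phi(u(i))\big\|_{L_1(\mu)}.
$$
So the only change that (S) requires is to let the evaluation take values in an $L_1$ space instead of $\mathbb R$.
\end{remark}

\begin{remark}
Let us compare this proof with the usual route. There, one first extends \eqref{conc} to real weights by rational approximation, an argument credited to Mendel and Schechtman (see \cite{FJ,PS}). One then obtains \eqref{dom} from a separation theorem, or from Ky Fan's lemma on the compact set $\mathcal M$ as in \cite{ARS,PS}. In \cite{AGSS} the coefficients are finally produced by the Radon--Nikodym theorem. Here \eqref{conc} is used only as stated, inequality \eqref{square} takes the place of the first two steps, and the coefficients are found by a division.
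\end{remark}

\section{Applications: graphs on which one evaluation is enough}\label{s5}

The classification procedure in \cite[Section 5]{AGSS} starts from a scalar representation, so it is useful to know when one exists. We first allow the bound to be larger than the concavity constant. The answer then depends only on whether the graph is finite.

\begin{proposition}\label{finite}
The following statements hold.
\begin{itemize}
\item[(i)] If $G$ has $n$ vertices, every additive proximity that is $1$-concave with constant $K$ has a scalar representation with bound $(2n-2)K$. The evaluation $\varphi_0$ can be chosen independently of the proximity.
\item[(ii)] On every graph there is an additive proximity, $1$-concave with constant $2$, whose scalar representations all have bound $C\ge(|V|-1)/D$. If $G$ is infinite, this proximity has no scalar representation.
\end{itemize}
\end{proposition}
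\begin{proof}
For (i), go around a spanning tree starting from $v_0$, crossing each of its edges twice. This takes $2n-2$ steps. Let $h(x)$ be the number of steps made when $x$ is first reached, so that $d(x,y)\le|h(x)-h(y)|$. The function $\varphi_0=h/(2n-2)$ vanishes at $v_0$ and takes values in $[0,1]$, and hence it belongs to $B$. By \eqref{bound},
$$
P\le Kd_\tau\le(2n-2)K\,P_{\varphi_0},
$$
and Lemma \ref{coef} applies with $\rho(x,y)=|\varphi_0(x)-\varphi_0(y)|$.

For (ii), let $\rho(x,y)=1$ for $x\ne y$ and $\rho(x,x)=0$, and take $P=R_\rho$. The walks in a finite list of triples $t_k$ visit countably many vertices. Give these vertices independent values $\varphi(x)$, uniform in $\{0,1\}$, and put $\varphi=0$ elsewhere. Every such $\varphi$ is $1$-Lipschitz, and $P(t_k)=2\,\mathbb E P_\varphi(t_k)$. Summing over $k$ gives \eqref{conc} with $K=2$. Lemma \ref{spread} with $\delta=1$ shows that $|S|-1\le CD$ for every finite $S\subset V$.
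\end{proof}

On the complete graph with $n$ vertices, part (ii) gives $C/K\ge(n-1)/2$. So the factor $2n-2$ in part (i) is optimal up to a factor of $4$. Our last result treats the bound $K$ itself. Loops are ignored when we speak of neighbours, paths and cycles.

\begin{theorem}\label{paths}
For any sequence of weights $\tau$, statement {\rm(S)} holds on $G$ if and only if $G$ is a path.
\end{theorem}
\begin{proof}
If $G$ is a path, there is an isometry $\varphi_0\colon V\to\mathbb R$ vanishing at $v_0$. Then $P\le Kd_\tau=KP_{\varphi_0}$ by \eqref{bound}, and Lemma \ref{coef} gives (S).

Suppose that $G$ is not a path. For a finite nonempty set $S\subset V$, put
$$
\rho(x,y)=\frac1{|S|}\sum_{v\in S}|d(x,v)-d(y,v)|.
$$
The proximity $R_\rho$ is the average of the proximities $P_{d(\cdot,v)}$, $v\in S$, so it is $1$-concave with constant $1$. We choose $S$ so that any scalar representation of $R_\rho$ has bound $C>1$.

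Assume first that some vertex has three distinct neighbours. Either two of them are adjacent, and we have a triangle, or the three are at mutual distance $2$. In both cases there is a set $S$ of three vertices at a common mutual distance $r>0$. Then $\rho(x,y)=2r/3$ for distinct $x,y\in S$, and Lemma \ref{spread} gives $C\ge4/3$.

Otherwise, all degrees are at most $2$. Since $G$ is connected, has finite diameter and is not a path, it is a cycle $\mathbb Z/n\mathbb Z$ with $n\ge3$. Take $S=V$. For $x\ne y$, the integer $d(x,v)-d(y,v)$ vanishes exactly when $2v\equiv x+y \pmod n$. If this congruence has at most one solution, then $n\rho(x,y)\ge n-1$. If not, it has two solutions, and $n$ and $x-y$ are even. All the integers $d(x,v)-d(y,v)$ are then even, so $n\rho(x,y)\ge2(n-2)\ge n-1$. Lemma \ref{spread} with $\delta=(n-1)/n$ now gives
$$
C\,\lfloor n/2\rfloor\ge\frac{(n-1)^2}{n}>n-2\ge\lfloor n/2\rfloor,
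$$
and hence $C>1$.
\end{proof}

\begin{remark}
The proximities constructed in \cite[Section 5]{AGSS} are defined by a formula of type \eqref{scalar}, so they do satisfy \eqref{conc} and can still be used as classifiers. What fails is the assertion that every additive $1$-concave proximity has that form. By Theorem \ref{main}, the whole class is obtained by averaging the increments over the evaluations.
\end{remark}

\end{document}
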